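# Revisiting Low-Pass Filters: Nonlinear Propagation Is Worth Exactly a Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that filter the vertex features once and then classify each vertex separately often match full graph neural networks. We determine how much they can lose when the true features vary slowly along the graph and are observed in Gaussian noise. Suppose that some classifier, of any architecture, has error at most $R$ whenever the true features differ across at most an $\epsilon$ fraction of the edges. We construct a linear low-pass filter which, followed by a vertex-wise readout, has error at most $R+\delta$ whenever that fraction is at most $c\epsilon^2$. This holds on every graph and at the same noise level, with $c$ independent of both. The exponent 2 is optimal. There are graphs on which a two-layer graph convolutional network is almost always correct up to fraction $\epsilon$, while a bounded bank of linear filters with any readout is barely better than guessing at fraction $O(\epsilon^2)$.

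## 1 Introduction

A graph convolutional network (GCN) [12] alternates propagation along edges with nonlinear maps. Several cheaper models, including SGC [24] and SIGN [7], perform all propagation first and lose little accuracy on standard benchmarks.

NT and Maehara [18] explained this through graph signal processing. They modeled the input as a low-frequency signal plus noise, and proposed the graph filter neural network (gfNN), a filter followed by a perceptron. They proved that gfNN and GCN both approximate a perceptron applied to the clean signal. These results are upper bounds for particular architectures, so they do not exclude a network that uses the graph in a better way. The claim in the title of [18] therefore remains a question: *on an arbitrary graph, how much better than a low-pass filter can a vertex classifier be?*

We study this question under a discrete version of their hypothesis.

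**Assumption 1.** *The true feature of each vertex belongs to a finite set $\mathcal A\subset\mathbb R^d$ and determines its label. The observed feature is the true feature plus independent Gaussian noise. The fraction of edges joining different true features, called the heterophily, is small.*

**The first contribution** is a filter for every graph, obtained from a convex program (Section 3). Up to a small bias, it returns the true feature at vertex $v$ with Gaussian noise of a known variance $s_v$.

**The second contribution** is a matching lower bound (Section 4). For a suitable random choice of slowly varying true features, no classifier does appreciably better at $v$ than it could from one observation of variance $s_v$.

**The third contribution** combines these bounds and shows that a GCN attains the resulting exponent (Section 5).

**Theorem 2** (Informal, see Theorems 5 and 6). *Any accuracy that some classifier guarantees at heterophily $\epsilon$ is guaranteed by a gfNN at heterophily of order $\epsilon^2$, up to an arbitrarily small additive loss. The exponent cannot be lowered, even when the competing classifier is a two-layer GCN.*

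No factor is lost in the error or in the noise level, and nothing depends on the size, degrees or spectrum of the graph. Earlier statistical comparisons that we know of assume a random graph model or a specific geometry (Section 6). All proofs are in the appendix.

## 2 Graph Signals and Classification Risk

A graph on a set $\mathcal V$ of $n$ vertices is given by a symmetric nonnegative weight matrix $\tilde A$ with positive row sums $\tilde d(v)$. For a simple graph we take $\tilde A=A+I$, as in GCN. The propagation matrix is $P=\tilde D^{-1}\tilde A$, where $\tilde D=\operatorname{diag}(\tilde d)$. We write $\mathbb E_{uv}$ for the average over a pair drawn with probability proportional to $\tilde A_{uv}$. The *variation* of a positive semidefinite matrix $K$ is
$$\Delta(K)=\mathbb E_{uv}[K_{uu}+K_{vv}-2K_{uv}].$$

After translating and scaling, we assume that $0\in\mathcal A$ and that $\mathcal A$ has diameter 1. Each $a\in\mathcal A$ has a label $\operatorname{lab}(a)$. The *binary case* is $\mathcal A=\{0,1\}$ with $\operatorname{lab}(a)=a$. The true features $\bar x(v)\in\mathcal A$ form the rows of $\bar X$, and their heterophily is
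$$h(\bar X)=\mathbb E_{uv}\mathbf 1[\bar x(u)\ne\bar x(v)].$$
We have $\Delta(\bar X\bar X^\top)\le h(\bar X)$, and the reverse inequality holds up to a factor depending on $\mathcal A$. Thus small heterophily is a low-frequency condition.

We observe $X=\bar X+Z$, where the rows $z(v)\sim N(0,\sigma_v^2I_d)$ are independent. The variances are arbitrary positive numbers, and $\Gamma=\operatorname{diag}(\sigma_v^2)$. The *white noise* of [18] is the case $\sigma_v^2=\sigma^2/\tilde d(v)$.

A *classifier* $f$ is any randomized map from $X$ to a labeling. It may depend on the graph and on all parameters of the problem. Fix a test distribution of full support on $\mathcal V$, and write $\mathbb E_v$ for its average. Define
$$\operatorname{err}(f,\bar X)=\mathbb E_v\Pr[f(X)_v\neq\operatorname{lab}(\bar x(v))],\qquad R(f,\epsilon)=\max_{h(\bar X)\le\epsilon}\operatorname{err}(f,\bar X),\qquad R^*(\epsilon)=\inf_fR(f,\epsilon).$$

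Let $r(s)$ be the minimax error for guessing $\operatorname{lab}(a)$ from a single sample of $N(a,sI_d)$. It is nondecreasing and tends to 0 as $s\to0$. By the minimax theorem there is a least favorable prior $p_s$, whose Bayes error is $r(s)$. Its Bayes rule
$$\phi_s(z)=\arg\max_y\sum_{a:\operatorname{lab}(a)=y}p_s(a)\exp\big((\langle a,z\rangle-\|a\|^2/2)/s\big)$$
is unique almost everywhere, hence minimax. This rule is a two-layer perceptron with exponential units. In the binary case it is the threshold at $1/2$, and $r(s)=Q(1/(2\sqrt s))$, where $Q$ is the standard Gaussian tail.

We use two standard facts. First, consider two Gaussian laws with the same covariance and Mahalanobis distance $t$. Their total variation distance is at most $t/\sqrt{2\pi}$, and the two error probabilities of any test between them sum to at least $2Q(t/2)$. Second, standard Gaussians $g,g'$ with correlation $\cos\omega$ satisfy [21]
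$$\Pr[g\le t<g']=\frac1{2\pi}\int_0^\omega\exp\Big(-\frac{t^2}{1+\cos a}\Big)\,da. \tag{1}$$
So any fixed threshold separates $g$ from $g'$ with probability at most $\omega/\pi$.

## 3 A Low-Pass Filter for Every Graph

Suppose that a Gaussian signal with covariance $K$ is observed in noise with covariance $\Gamma$. Its Wiener filter and posterior covariance are
$$W=K(K+\Gamma)^{-1},\qquad \Sigma=K-K(K+\Gamma)^{-1}K=\Gamma-\Gamma(K+\Gamma)^{-1}\Gamma. \tag{2}$$
They satisfy the bias-variance decomposition
$$\Sigma=(I-W)K(I-W)^\top+W\Gamma W^\top. \tag{3}$$
Write $s_v=\Sigma_{vv}$. Given a heterophily level $\epsilon_0$ and an amplitude $\alpha>0$, we choose $K$ by solving
$$\text{maximize }\ \mathbb E_v\log s_v\quad\text{subject to}\quad K\succeq0,\quad K_{vv}\le\alpha\ \ (v\in\mathcal V),\quad\Delta(K)\le\alpha\epsilon_0. \tag{4}$$
Each $s_v$ is concave in $K$, so this is a convex program. It uses neither features nor labels.

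The matrix $W$ is low-pass in the sense that the noise it transmits has small variation: $\Delta(W\Gamma W^\top)\le\alpha\epsilon_0$. At vertex $v$ this noise has variance at most $s_v$, while the unfiltered noise has variance $\sigma_v^2\ge s_v$. We add just enough of a self-loop to obtain equality. That is, row $v$ of our filter $F$ is
$$F_{v\cdot}=t_vW_{v\cdot}+(1-t_v)e_v^\top,$$
where $t_v\in[0,1]$ is chosen so that $(F\Gamma F^\top)_{vv}=s_v$.

**Lemma 3.** *Program (4) has a solution, and it satisfies $s_v>0$, $0\preceq\Sigma\preceq\Gamma$ and $\Delta(\Sigma)\le\alpha\epsilon_0$. If $h(\bar X)\le\epsilon_0$, then*
$$(FX)(v)\sim N\big(\bar x(v)+\operatorname{bias}(v),\,s_vI_d\big),\qquad \mathbb E_v\frac{\|\operatorname{bias}(v)\|^2}{s_v}\le\frac1\alpha .$$

The logarithm in (4) makes the bias small relative to the local noise. This matters on irregular graphs, where $s_v$ can range over many scales.

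## 4 No Classifier Can Remove the Remaining Noise

The next theorem turns any smooth covariance dominated by the noise into a hard classification problem.

**Theorem 4.** *For every $\delta\in(0,1)$ there is $C=C(\delta,\mathcal A)$ with the following property. Let $0\preceq\Sigma\preceq\Gamma$ have positive diagonal entries $s_v$. Then there is a random $\bar X\in\mathcal A^{\mathcal V}$ with*
$$\mathbb E\,h(\bar X)\le C\sqrt{\Delta(\Sigma)}$$
*on which every classifier errs at every vertex $v$ with probability at least $r(s_v)-\delta$. In the binary case one can take $C=21\sqrt{\log(1/\delta)}$.*

A natural attempt is to cut the graph into small pieces and label the pieces independently. This loses a factor that grows with the number of pieces, as in the higher-order Cheeger inequalities [14, 15, 16].

We instead round a Gaussian field whose correlations are the *squares* of the correlations of $\Sigma$. In the binary case, a reflection of this field flips the label at $v$. It flips any other label with probability at most the corresponding squared correlation, and $\Sigma\preceq\Gamma$ bounds the sum of these squares. On average the reflection is then at least as hard to detect as a unit shift in one observation of variance $s_v$. The square root in the theorem is the cost of rounding.

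## 5 Graph Filter Neural Networks Are Optimal up to a Square

Our gfNN filters once and applies the readout of Section 2:
$$f_{\rm gfNN}(X)_v=\phi_{s_v}\big((FX)(v)\big).$$

**Theorem 5.** *For every $\delta\in(0,1)$ there is $c=c(\delta,\mathcal A)>0$ such that the following holds for every graph, all noise variances, every test distribution and every $\epsilon\in(0,1]$. With $\alpha=9/\delta^2$ and $\epsilon_0=c\epsilon^2$,*
$$R(f_{\rm gfNN},c\epsilon^2)\ \le\ \mathbb E_v\,r(s_v)+\delta/3\ \le\ R^*(\epsilon)+\delta .$$
*In the binary case one can take $c=\delta^4/(36000\log(3/\delta))$.*

In particular, $\mathbb E_v\,r(s_v)$ lies between $R^*(c\epsilon^2)-\delta$ and $R^*(\epsilon)+\delta$. Program (4) therefore estimates, before any training, how useful a graph is for classification.

The theorem also covers training labels when each class has a single true feature. Give the labeled vertices variances tending to zero. Their true features can then be recovered with probability tending to one, and $c$ does not change.

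**Comparison with GCN.** Call a classifier *decoupled with $B$ free filters* if its output at $v$ is an arbitrary, possibly random, function of $v$ and of the values $(MX)(v)$. Here $M$ ranges over $B$ arbitrary fixed matrices together with all matrices that commute with the automorphisms of the graph. All polynomials in $P$ are of the second kind. The class thus contains SGC, SIGN and gfNN, with any number of hops and any readout.

By a *two-layer GCN* we mean a classifier
$$f_{\rm GCN}(X)=\mathbf 1\big[\operatorname{MLP}\big(P\operatorname{ReLU}(PXW_1+\mathbf 1b^\top)W_2\big)>0\big],$$
where the same ReLU perceptron is applied at every vertex.

**Theorem 6.** *Consider the binary case. Let $\delta\in(0,1/2)$, $0<\epsilon\le\delta/8000$ and $B\ge1$. There are a simple graph and a level of white noise such that, under the uniform test distribution:*

*(a) A two-layer GCN, whose number of units depends only on $\delta$ and $\epsilon$, has $R(f_{\rm GCN},\epsilon)\le\delta$.*

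*(b) Every decoupled classifier $f$ with $B$ free filters has*
$$R\big(f,\ 2\cdot10^6\,\epsilon^2/\delta^2\big)\ge1/2-\delta,$$
*even if its noise variance is divided by $B$.*

Hence $\epsilon^2$ in Theorem 5 cannot be replaced by any function of larger order. A single nonlinearity between two propagation steps already attains the largest exponent available to any architecture. This is consistent with [18, Theorems 7 and 8], whose bounds grow with the noise and with the norms of the weights.

**Comparison with SGC.** The filter of SGC is a function of $P$, and ours need not be. Theorem 5 requires this freedom.

**Proposition 7.** *Consider the binary case, with $\delta\in(0,1/2)$ and any $\epsilon'>0$. There is a weighted graph, with white noise and the degree-proportional test distribution, on which $R^*(\delta/4)\le\delta$, but $R(f,\epsilon')\ge1/2-\delta$ for every classifier whose output at $v$ depends on $X$ only through $(P^kX)(v)$, $k\ge0$.*

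## 6 Discussion

Most statistical analyses of graph convolution use contextual stochastic block models [1, 2]. The closest comparison to ours is that of Wei et al. [23]. For one-hop classifiers in such a model, they show that linear and nonlinear propagation have signal-to-noise ratios of the same order when the features are weak. Chen, Chen and Bruna [5] separate graph neural networks from decoupled models in expressive power. For denoising, Kirichenko and van Zanten [13] obtain minimax rates under an eigenvalue growth condition, and Sadhanala, Wang and Tibshirani [22] show that linear smoothers are suboptimal for total variation classes on grids. Theorems 5 and 6 determine the worst gap over all graphs.

Several ingredients have earlier sources. Designing a linear estimator from a least favorable Gaussian prior goes back to Pinsker [20]. Juditsky and Nemirovski [9] use this approach to prove near-optimality, up to logarithmic factors, for squared loss over a large family of convex sets. Gaussian rounding is due to Goemans and Williamson [8], and bounds on squared correlations in spectral embeddings appear in [3, 14]. The noisy hypercube is a standard gap example [10]. Our analysis of it uses Bourgain's junta theorem [4] in its sharp form [11, 17], together with soft thresholding [6].

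Our results concern the worst labeling of a fixed graph under Gaussian noise. They do not bound the benefit of a prior under which the graph itself reveals the labels. The constant $c$ is too small to give numerical predictions on benchmarks, and for general $\mathcal A$ our bound on it is exponentially small in a power of $1/\delta$. The graph in Theorem 6 has large degrees and very noisy features, and the weights of the GCN are set by hand. Finally, $F$ may be dense. We do not know how many rounds of local propagation are needed to match it.

## A Proofs

### Proof of Lemma 3

The feasible set is compact. The objective is upper semicontinuous, and it is finite at $K=\alpha\mathbf 1\mathbf 1^\top$. So a maximizer exists and has all $s_v>0$. Equations (2) and (3) give $0\preceq\Sigma\preceq\Gamma$ and $\Sigma\preceq K$, whence $\Delta(\Sigma)\le\alpha\epsilon_0$.

Put $b_v=(I-W)^\top e_v=(K+\Gamma)^{-1}\Gamma e_v$. By (2), the derivative of $s_v$ in a direction $H$ is $b_v^\top Hb_v$. For every feasible $K'$, first-order optimality and (3) give
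$$\mathbb E_v\frac{b_v^\top K'b_v}{s_v}\le\mathbb E_v\frac{b_v^\top Kb_v}{s_v}\le1 .$$
If $h(\bar X)\le\epsilon_0$, then $K'=\alpha\bar X\bar X^\top$ is feasible, so $\mathbb E_v\|\bar X^\top b_v\|^2/s_v\le1/\alpha$. Finally, $\operatorname{bias}(v)=-t_v\bar X^\top b_v$, and the noise variance is $s_v$ by the choice of $t_v$. ∎

### Proof of Theorem 4

Choose vectors $f_v$ with $\langle f_u,f_v\rangle=\Sigma_{uv}$. Put $z_v=f_v/\sqrt{s_v}$ and $q_{uv}=\langle z_u,z_v\rangle^2$. Since $0\preceq\Sigma\preceq\Gamma$, we have $\Sigma\Gamma^{-1}\Sigma\preceq\Sigma$. The diagonal entries of this inequality give
$$\sum_u\sigma_u^{-2}s_u\,q_{uv}\le1\qquad(v\in\mathcal V). \tag{5}$$

Write $D_{uv}=\|f_u-f_v\|$, so that $\mathbb E_{uv}D_{uv}\le\sqrt{\Delta(\Sigma)}$. For every $\theta>0$,
$$|\log\max(s_u,\theta)-\log\max(s_v,\theta)|\le\frac{2D_{uv}}{\sqrt\theta},\qquad \sqrt{1-q_{uv}}\le\frac{D_{uv}}{\sqrt{s_v}}. \tag{6}$$
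The first bound follows from $|\sqrt{s_u}-\sqrt{s_v}|\le D_{uv}$. The second holds because $\sqrt{s_v(1-q_{uv})}$ is the distance from $f_v$ to the line spanned by $f_u$. We also use $\arccos k\le\frac\pi2\sqrt{1-k}$ and $\arcsin k\le\frac\pi2k$ for $k\in[0,1]$.

**The binary case.** Let $\theta=1/(8e\log(1/\delta))$, so that $r(e\theta)\le\delta$. Make the following independent choices.

1. Draw $U$ uniformly from $[0,1]$. Vertices with $s_v<\theta e^U$ are inactive and receive the value 0.
2. Draw a Poisson process of rate 1 on $\mathbb R$. Group the active vertices according to the gap of this process that contains $\log s_v$.
3. For each group draw a standard Gaussian tensor $g$, and set $\bar x(v)=\mathbf 1[\langle g,z_v\otimes z_v\rangle>0]$ on that group.

By (6), each of the first two steps separates $u$ from $v$ with probability at most $2D_{uv}/\sqrt\theta$. Within a group, the values differ with probability $\arccos(q_{uv})/\pi\le D_{uv}/(2\sqrt\theta)$. Thus
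$$\mathbb Eh(\bar X)\le4.5\sqrt{\Delta(\Sigma)/\theta}\le21\sqrt{\log(1/\delta)\,\Delta(\Sigma)} .$$

Fix $v$. We may assume $s_v\ge e\theta$, since otherwise $r(s_v)\le\delta$. Then $v$ is always active. Reflect the tensor of its group in the hyperplane orthogonal to $z_v\otimes z_v$, and call the resulting features $\bar X'$. They have the same law as $\bar X$, and $\bar x'(v)\ne\bar x(v)$ almost surely.

A vertex $u$ is in the group of $v$ with probability at most $e^{-|\log s_u-\log s_v|}\le s_u/s_v$. Given this, its Gaussian values before and after the reflection have correlation $1-2q_{uv}^2$. Its feature therefore changes with probability $\frac2\pi\arcsin q_{uv}\le q_{uv}$. By (5), the squared Mahalanobis distance
$$T=\sum_u\sigma_u^{-2}\mathbf 1[\bar x(u)\ne\bar x'(u)]$$
satisfies $\mathbb ET\le1/s_v$.

The output of a classifier at $v$ is a test between $\bar X$ and $\bar X'$. The function $t\mapsto Q(\sqrt t/2)$ is convex and decreasing, so the error at $v$ is at least
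$$\mathbb E\,Q(\sqrt T/2)\ge Q\big(1/(2\sqrt{s_v})\big)=r(s_v).$$

**The general case.** Choose $\theta>0$ with $r(e\theta)\le\delta$. Put $\beta=\delta/(2\sqrt d)$ and $J=\lceil20|\mathcal A|/(\theta\delta^2)\rceil$. The Kullback–Leibler divergence of $N(0,sI_d)$ from $N(0,se^{2\beta}I_d)$ is at most $d\beta^2$. By Pinsker's inequality,
$$r(se^{2\beta})\le r(s)+\delta/2\qquad(s>0). \tag{7}$$

Draw $U$ uniformly from $[0,1]$ and, independently, $i$ uniformly from $\{1,\dots,J\}$. Set $j=\lceil1/\beta\rceil2^i$. Vertices with $s_v<\theta e^{\beta U}$ receive the feature 0. Group the others by the intervals
$$[\theta e^{\beta(U+l)},\ \theta e^{\beta(U+l+1)}),\qquad l=0,1,\dots,$$
that contain $s_v$.

For each group, draw an independent centered Gaussian field $(g_u)$ with covariance $q_{uv}^j=\langle z_u^{\otimes2j},z_v^{\otimes2j}\rangle$. Let $s_0$ be the lower endpoint of the group's interval. Choose a step function $\ell:\mathbb R\to\mathcal A$ with fewer than $|\mathcal A|$ jumps that maps $N(0,1)$ to the prior $p_{s_0e^{-\beta}}$. Set $\bar x(u)=\ell(g_u)$ on the group.

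By (1), (6) and $1-q^j\le j(1-q)$,
$$\Pr[\bar x(u)\ne\bar x(v)]\le\Big(\frac2\beta+\frac{|\mathcal A|}2\sqrt{\lceil1/\beta\rceil2^J}\Big)\frac{D_{uv}}{\sqrt\theta}.$$
This proves the bound on $\mathbb Eh(\bar X)$.

Fix $v$, where again we may assume $s_v\ge e\theta$, and condition on $U$ and $j$. Let $\mathcal B$ be the group of $v$, with lower endpoint $s_0$. By (5),
$$\sum_{u\in\mathcal B}\sigma_u^{-2}q_{uv}\le1/s_0\le1/\theta. \tag{8}$$
For $u\in\mathcal B$ put $k_u=q_{uv}^j$, and call $u$ *near* if $k_u\ge1/2$. In particular $v$ is near. Define comparison features, equal to $\bar X$ outside $\mathcal B$, by
$$\bar x^\circ(u)=\begin{cases}\ell(g_v)&\text{if }u\text{ is near},\\[2pt] \ell\big((g_u-k_ug_v)/\sqrt{1-k_u^2}\big)&\text{for the other }u\in\mathcal B.\end{cases}$$

Under $\bar X^\circ$, all near vertices have the feature $\bar x(v)$, and the remaining features are jointly independent of it. A near vertex has $q_{uv}\ge2^{-1/j}\ge e^{-\beta}$, so (8) gives $\sum_{u\text{ near}}\sigma_u^{-2}\le e^\beta/s_0$. The precision-weighted mean of the near observations is sufficient for $\bar x(v)$, and its noise variance is at least $s_0e^{-\beta}$. By the choice of $\ell$ and by (7), the error at $v$ under $\bar X^\circ$ is at least
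$$r(s_0e^{-\beta})\ge r(s_v)-\delta/2 .$$

It remains to compare $\bar X$ with $\bar X^\circ$. The two Gaussians defining the features of $u\in\mathcal B$ make an angle $\arccos k_u$ if $u$ is near, and $\arcsin k_u$ otherwise. In both cases (1) gives
$$\Pr[\bar x(u)\ne\bar x^\circ(u)\mid U,j]\le|\mathcal A|\,k_u\sqrt{1-k_u}\le|\mathcal A|\,q_{uv}\sqrt{k_u(1-k_u)},$$
where the last step uses $j\ge2$.

This bound vanishes if $q_{uv}\in\{0,1\}$. Otherwise write $k_u=e^{-t}$, and note that $t$ doubles when $i$ increases by one. We have $\sqrt{k_u(1-k_u)}\le\min(\sqrt t,e^{-t/2})$. The terms with $t\le1$ sum to less than $3.5$, and those with $t>1$ sum to less than $1.5$. The groups do not depend on $i$, so averaging over $i$ and using (8) gives
$$\mathbb E\sum_u\sigma_u^{-2}\|\bar x(u)-\bar x^\circ(u)\|^2\le\frac{5|\mathcal A|}{J\theta}\le\frac{\delta^2}4 .$$
Given $(\bar X,\bar X^\circ)$, the two observations are Gaussian, and their expected total variation distance is therefore at most $\delta/2$. Since $\bar x^\circ(v)=\bar x(v)$, the error at $v$ under $\bar X$ is at least $r(s_v)-\delta$. ∎

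### Proof of Theorem 5

Let $\delta_1=\delta/3$, so that $\alpha=\delta_1^{-2}$. Let $C=C(\delta_1,\mathcal A)$ be given by Theorem 4, and take any $0<c\le\delta_1^4/C^2$. The stated binary value satisfies this condition.

Suppose $h(\bar X)\le\epsilon_0$. By Lemma 3 and the total variation bound, the gfNN errs at $v$ with probability at most $r(s_v)+\|\operatorname{bias}(v)\|/\sqrt{2\pi s_v}$. By Cauchy–Schwarz, the second term has mean at most $\alpha^{-1/2}=\delta_1$. This is the first inequality.

Now apply Theorem 4 to the matrix $\Sigma$ of Lemma 3. For any classifier $f$, Markov's inequality gives
$$\mathbb E_vr(s_v)-\delta_1\le\mathbb E\operatorname{err}(f,\bar X)\le R(f,\epsilon)+\frac{C\sqrt{\alpha\epsilon_0}}\epsilon\le R(f,\epsilon)+\delta_1 .$$
Taking the infimum over $f$ gives the second inequality. ∎

### A junta lemma

On the uniform cube $\{\pm1\}^m$, write $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat y(S)=\mathbb E[y\chi_S]$. The next lemma is a form of the known sharp junta theorem [4, 11, 17]. We derive the version that we need.

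**Lemma 8.** *For $\eta\in(0,1/2)$ and $\xi>0$ there is $J\ge1$ such that, for all $m$, every $y:\{\pm1\}^m\to\{0,1\}$ admits a set $I$ with $|I|\le J$ and*
$$\sum_{S\not\subseteq I}\hat y(S)^2\le\xi+\frac6{\sqrt\eta}\sum_S\min(1,\eta|S|)\,\hat y(S)^2 .$$

*Proof.* Let $\rho=1-\eta$ and $\xi'=0.45\,\xi\sqrt\eta$. Let $T_\rho$ multiply the coefficient of $\chi_S$ by $\rho^{|S|}$. Put $D_if=\sum_{S\ni i}\hat f(S)\chi_S$, so that the influence of coordinate $i$ is $\|D_if\|_2^2$. We use two published results.

- Hypercontractivity [19]: $\|T_\rho f\|_p\le\|f\|_2$ for $p=1+\rho^{-2}>2$.
- Majority Is Stablest [17, Theorem 4.4]: there is $\tau=\tau(\rho,\xi')>0$ such that every $[0,1]$-valued $f$ with mean $\mu$ and all influences at most $\tau$ has $\mathbb E[fT_\rho f]\le\Pr[g\le t,\,g'\le t]+\xi'$. Here $g,g'$ are $\rho$-correlated standard Gaussians and $\Pr[g\le t]=\mu$.

The integrand in (1) is nonincreasing, and (1) equals $\mu(1-\mu)$ at $\omega=\pi/2$. Since $\frac2\pi\arccos\rho\ge0.9\sqrt\eta$, every such $f$ satisfies
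$$\mu-\mathbb E[fT_\rho f]\ge0.9\sqrt\eta\,\mu(1-\mu)-\xi'. \tag{9}$$

Put $f'=T_\rho y$ and $f=T_\rho f'$. The influences of $f'$ sum to $\sum_S|S|\rho^{2|S|}\hat y(S)^2\le1/\eta$. Let $I$ be the set of coordinates whose influence on $f'$ exceeds $\tau'$, so $|I|\le1/(\eta\tau')$. For uniform $z\in\{\pm1\}^I$, let $f_z$ be the restriction of $f$ and $\mu_z$ its mean. By Markov's inequality, Jensen's inequality and hypercontractivity, $f_z$ has an influence above $\tau$ with probability at most
$$\tau^{-p/2}\sum_{i\notin I}\|D_if\|_p^p\le\tau^{-p/2}\sum_{i\notin I}\|D_if'\|_2^p\le\tau^{-p/2}(\tau')^{p/2-1}/\eta .$$
Choose $\tau'$ so that this is at most $\xi'$. The left side of (9) is nonnegative for every $[0,1]$-valued function, so averaging over $z$ gives
$$0.9\sqrt\eta\ \mathbb E\mu_z(1-\mu_z)-2\xi'\le\sum_S\big(1-\rho^{4|S|+|S\setminus I|}\big)\hat y(S)^2\le5\sum_S\min(1,\eta|S|)\hat y(S)^2 .$$
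Here we used $\mathbb E\mu_z=\mathbb Ey=\sum_S\hat y(S)^2$. Finally,
$$\mathbb E\mu_z(1-\mu_z)=\sum_S\hat y(S)^2-\sum_{S\subseteq I}\rho^{4|S|}\hat y(S)^2\ge\sum_{S\not\subseteq I}\hat y(S)^2 .\qquad∎$$

### Proof of Theorem 6

We write $y$ for the binary true features. Let $\eta=1/\lfloor(\delta/(800\epsilon))^2\rfloor$. Then
$$\eta\le1/100,\qquad\sqrt\eta\ge800\epsilon/\delta,\qquad2\eta\le2\cdot10^6\epsilon^2/\delta^2 .$$
Put $\xi=\delta/64$, take $J$ from Lemma 8, and set $\tau=(\xi2^{-J})^{1/2}$ and $\zeta=\tau^2/100$. Let $t$ be a large odd integer and $m=t/\eta$. All $o(1)$ terms refer to $t\to\infty$ and are uniform in $y$.

**The graph.** Join two points of $\{\pm1\}^m$ if their Hamming distance is $t$. For each $S$ with $1\le|S|\le J$ and each $\omega\in\{\pm1\}$, add a *hub* $(S,\omega)$ adjacent to all $x$ with $\chi_S(x)=\omega$. The number $H$ of such sets $S$ and the number $M=\binom mt$ of cube neighbors satisfy
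$$m\le H\le m^J,\qquad\eta^{-t}\le M\le(e/\eta)^t\le2^{0.09m}.$$
Including loops, cube vertices have degree $M+H+1$ and hubs have degree $2^{m-1}+1$. Hubs form an $o(1)$ fraction of the vertices. Loops and hub edges carry an $o(1)$ fraction of the edge weight.

Let $N=24(J+1)\zeta^{-2}\log m$, and take white noise with $\sigma^2=N^{-1}\sum_v\tilde d(v)$. Then $\sigma_v^2=(1+o(1))2^m/N$ on the cube and $\sigma_v^2=(2+o(1))M/N$ at the hubs.

**Labelings of small heterophily.** The random walk on the distance-$t$ graph has eigenvalue $\beta_k=\mathbb E(-1)^{|S\cap T|}$ on $\chi_S$, where $k=|S|$ and $T$ is a uniform $t$-subset. We claim that
$$1-\beta_k\ge\min(1,\eta k)/6. \tag{10}$$

For $1\le k\le m/2$, generate $T$ by drawing $t$ disjoint random pairs and keeping a random element of each. If some pair has exactly one element in $S$, the conditional mean of the sign is zero. A given pair has this property with probability $p=2k(m-k)/(m(m-1))\ge k/m$, and two given pairs have it with probability at most $2p^2$. By the second moment method, some pair has it with probability at least $tp/(1+2tp)$. Hence $|\beta_k|\le1-\min(1,\eta k)/3$.

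For $k>m/2$, put $k'=m-k$. Since $t$ is odd, $\beta_k=-\beta_{k'}$. If $\eta k'\le1/2$, then $\beta_{k'}\ge1-2\eta k'\ge0$. Otherwise $|\beta_{k'}|\le5/6$. This proves (10).

Let $\hat y$ refer to the restriction of $y$ to the cube. For large $t$,
$$h(y)\ge(2-o(1))\sum_S(1-\beta_{|S|})\hat y(S)^2\ge\tfrac14\sum_S\min(1,\eta|S|)\hat y(S)^2 .$$
Put $a=\hat y(\emptyset)$ and $\operatorname{soft}(z)=\operatorname{ReLU}(z-\tau)-\operatorname{ReLU}(-z-\tau)$, and define
$$\tilde y=a+\sum_{1\le|S|\le J}\operatorname{soft}(\hat y(S))\chi_S .$$
Let $I$ be given by Lemma 8. The coefficient of $\chi_S$ in $\tilde y-y$ has absolute value at most $\tau$ if $S\subseteq I$, and at most $|\hat y(S)|$ always. So $h(y)\le\epsilon$ implies
$$\|\tilde y-y\|_2^2\le2\xi+24\epsilon/\sqrt\eta. \tag{11}$$

**Proof of (a).** We construct a GCN that approximates $\tilde y$. Let $Y=PX$. At a hub, $Y(S,\omega)$ is Gaussian with mean $a+\omega\hat y(S)+o(1)$ and variance at most $3/N$. With probability at least $1-4He^{-N\zeta^2/24}=1-o(1)$, every hub therefore satisfies
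$$|Y(S,\omega)-a-\omega\hat y(S)|\le\zeta. \tag{12}$$

At a cube vertex, $Y$ has variance at least $2^m/(2MN)$, so it lies in $[-2,3]$ with probability at most $3\sqrt{MN/2^m}$. Fix a cube vertex $x$. Since $(M+1)\sqrt{MN/2^m}=o(1)$, with probability $1-o(1)$ the value of $Y$ lies outside $[-2,3]$ at $x$ and at all its cube neighbors. Assume this event and (12).

Let $\mathcal T=\zeta\mathbb Z\cap[-1/2,3/2]$. Choose continuous piecewise linear functions $\psi_*$ and $\psi_b$, $b\in\mathcal T$, that vanish outside $[-2,3]$ and satisfy
$$\psi_*(z)=z,\qquad\psi_b(z)=\operatorname{soft}(z-b)\qquad(-1\le z\le2).$$
Each can be taken to be a linear combination of at most six shifted ReLUs. All cube vertices have the same degree, so we can scale $W_2$ to make the second convolution sum these functions over the neighborhood of $x$. Only hubs contribute to the sums. We obtain the channels
$$U_*=\frac1H\sum_SY(S,\chi_S(x)),\qquad U_b=\sum_S\operatorname{soft}\big(Y(S,\chi_S(x))-b\big).$$

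By (12) and Parseval's identity, $|U_*-a|\le\zeta+H^{-1/2}\le2\zeta$. Suppose $|b-U_*|\le2\zeta$. Then $|b-a|\le4\zeta$, and each argument of soft in $U_b$ is within $5\zeta\le\tau/2$ of $\chi_S(x)\hat y(S)$. Sets with $|\hat y(S)|\le\tau/2$ contribute nothing to $U_b$ or to $\tilde y$, and there are at most $4/\tau^2$ other sets. Since soft is odd and 1-Lipschitz,
$$|b+U_b-\tilde y(x)|\le4\zeta+20\zeta/\tau^2<1/4. \tag{13}$$

Let the perceptron compute
$$\sum_{b\in\mathcal T}\operatorname{ReLU}\Big(b+U_b-\tfrac12-\tfrac{3H+1}{\zeta}\operatorname{ReLU}(|U_*-b|-\zeta)\Big).$$
Since $|U_b|\le3H$, the terms with $|b-U_*|>2\zeta$ vanish. At least one $b$ has $|b-U_*|\le\zeta$ and carries no penalty. By (13), the sum is positive if $\tilde y(x)\ge3/4$, and zero if $\tilde y(x)\le1/4$.

The output is therefore correct whenever $|\tilde y(x)-y(x)|\le1/4$. By (11) and Markov's inequality, the error is at most
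$$32\xi+384\epsilon/\sqrt\eta+o(1)\le0.98\,\delta+o(1).$$

**Proof of (b).** It suffices to treat the reduced variances $\sigma_v^2/B$, since a decoupled classifier can simulate additional noise in its filtered values. Equip signals with the inner product $\langle u,u'\rangle=B\sum_v\sigma_v^{-2}u(v)u'(v)$, in which this noise is standard.

Let $\varphi_k(x)=x_k$ and $y^{k,\pm}(x)=(1\pm x_k)/2$ on the cube, and let both vanish at the hubs. Then $h(y^{k,\pm})\le\eta+o(1)\le2\eta$. The $\varphi_k=y^{k,+}-y^{k,-}$ are orthogonal, with $\|\varphi_k\|^2\le BN$.

Fix a cube vertex $x$. Signed permutations of the coordinates are automorphisms of the graph, and those that fix $x$ permute the signals $x_k\varphi_k$ transitively. Let $\mathcal I$ be the space of signals invariant under this stabilizer. The projection of $\varphi_k$ onto $\mathcal I$ is $\frac{x_k}m\sum_lx_l\varphi_l$, whose squared norm is at most $BN/m$.

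A decoupled classifier at $x$ sees $X$ only through its projection $\Pi$ onto $\mathcal I\oplus\mathcal I'$, for some $\mathcal I'\perp\mathcal I$ of dimension at most $B$. By Bessel's inequality,
$$\sum_k\|\Pi\varphi_k\|^2\le(B+1)BN .$$
The labelings $y^{k,+}$ and $y^{k,-}$ disagree at $x$, and the corresponding laws of $\Pi X$ have total variation distance at most $\|\Pi\varphi_k\|$. Averaged over $k$ and the sign, the error at $x$ is at least
$$\tfrac12-\tfrac12\sqrt{(B+1)BN/m}=\tfrac12-o(1).$$
Averaging over $x$ shows that some $y^{k,\pm}$ has error at least $1/2-o(1)$. ∎

### Proof of Proposition 7

Put $\kappa=\delta/4$ and $a=\min(\epsilon',1/4)$. The smaller eigenvalue $\lambda$ of
$$\begin{pmatrix}1/2+a\kappa&-a\kappa\\-a(1-\kappa)&a(1-\kappa)\end{pmatrix}$$
lies in $(0,a]$. Its eigenvector $(w_{\rm core},w_{\rm leaf})$ has nonzero entries, and we normalize it by $(1-\kappa)w_{\rm core}^2+\kappa w_{\rm leaf}^2=1$.

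The vertices are triples $(\omega,i,b)$ with $\omega=\pm1$, $1\le i\le k$ and $b\in\{\text{core},\text{leaf}\}$. One step of $P$ makes one of the following moves, and otherwise stays in place.

- From any vertex, flip $\omega$ with probability $\lambda/2$.
- From a core vertex, resample $i$ uniformly with probability $1/2$, or move to its leaf with probability $a\kappa$.
- From a leaf, move to its core vertex with probability $a(1-\kappa)$.

This chain is reversible for the distribution $\pi$ that spreads mass $1-\kappa$ evenly over the core vertices and mass $\kappa$ evenly over the leaves. Take $\tilde A_{uv}=\pi(u)P_{uv}$ and $\sigma_v^2=1/(N\pi(v))$, with $N=192/\delta^2$.

Each value of $\omega$ gives one core. If a core has a fraction $p$ of ones, a step from it changes the label by resampling with probability $p(1-p)\ge\min(p,1-p)/2$. So the majority labels of the two cores misclassify core mass at most $2h(y)$. Estimate these labels by thresholding the two core averages of $X$. The averages have variance at most $3/N$, so this adds at most $2\sqrt{3/N}=\delta/4$ to the error. The leaves add at most $\delta/4$. Hence $R^*(\delta/4)\le\delta$.

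The labelings $y^\pm=(1\pm\omega)/2$ have heterophily $\lambda/2\le\epsilon'$. Their difference $\omega$ is an eigenvector of $I-P$ with eigenvalue $\lambda$. The same eigenspace contains every signal $u(i)w_b$ with $\sum_iu(i)=0$.

Work in $L^2(\pi)$. Let $\Pi_\mu$ denote the eigenprojections of $I-P$, and put $\varepsilon_v=e_v/\pi(v)$. For $v=(\omega,i,b)$, the signals above give $\|\Pi_\lambda\varepsilon_v\|^2\ge(k-1)w_b^2$. The values $(P^lX)(v)$ depend only on the projection of $X$ onto the span of the vectors $\Pi_\mu\varepsilon_v$. The projection of $\omega$ onto this span has norm $1/\|\Pi_\lambda\varepsilon_v\|$.

Thus the data available at $v$ under $y^+$ and $y^-$ have total variation distance at most $\sqrt{N/((k-1)w_b^2)}$. The two labelings disagree everywhere, so for large $k$ one of them has error at least $1/2-\delta$. ∎
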